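# Asynchronous Byzantine Consensus at Constant Fault Density on Lattices: Bounded-Range MSR Methods and Tight Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resilient consensus on a $d$-dimensional torus whose agents are Byzantine independently with a fixed probability $p$. Updates are asynchronous with bounded delays. We require safety and asymptotic agreement for all but a small fraction of the normal agents, with probability tending to one as the torus grows. For every $d\ge2$ and $p<1/3$, this is achieved by a mean subsequence reduced (MSR) algorithm whose link range does not depend on the network size. No deterministic algorithm tolerates $p\ge1/3$. On the nearest-neighbor grid, a bounded number of relay hops suffices when $p$ is a small constant. For $d\ge3$, all agents can use the same rule. For $d=2$, our routes depend on position, and we prove that every translation-invariant trimming rule of finite range fails for all $p>0$. The multi-hop weighted MSR algorithm that uses all short paths fails in every dimension.

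## 1. Introduction

MSR algorithms let agents reach consensus in the presence of Byzantine nodes by discarding extreme values and averaging the rest (Dolev et al., 1986). Graph conditions for their success are known for one-hop communication (Vaidya et al., 2012; LeBlanc et al., 2013) and for multi-hop relays (Su and Vaidya, 2017).

Yuan and Ishii (2024) analyzed the multi-hop weighted MSR (MW-MSR) algorithm under delays and the $f$-local model, in which each normal node has at most $f$ adversaries within $l$ hops. Their motivation is scalability: a bounded relay range should confine each adversary's influence, so that a large network can tolerate many well-spread adversaries. However, if nodes fail independently at a fixed rate, the $f$-local assumption is eventually violated somewhere. It is then unclear whether the damage stays local. This paper asks whether an MSR algorithm of bounded range can tolerate a constant fraction of Byzantine nodes in an arbitrarily large spatial network.

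Some normal nodes will be surrounded by adversaries, so the appropriate goal is almost-everywhere agreement (Dwork et al., 1988). Constant fault fractions can be tolerated on specially chosen bounded-degree networks (Upfal, 1994; Ben-Or and Ron, 1996), and for broadcast on planar grids (Maurer and Tixeuil, 2012). Those protocols route messages across the whole network.

Local rules have been studied in the theory of cellular automata. The automata of Cirel'son (1978) and Toom (1980) preserve a common initial bit under transient noise. With permanent faults added, McCann showed that monotone binary automata can do so in three dimensions but not in two (see McCann and Pippenger, 2008). Gács (1990) gave a synchronous rule that creates binary consensus despite a limited number of transient faults. We must instead create agreement from arbitrary real values, under adversarial delays and a constant density of permanent faults.

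**Table 1.** Supremum of the densities $p$ that can be tolerated on $\mathbb Z_m^d$ with an arbitrarily small fraction of excluded nodes. The range may depend on $p$ and on this fraction, but not on $m$.

| Class of algorithms | $d=2$ | $d\ge3$ |
|---|---|---|
| MW-MSR with all paths of at most $l$ hops | $0$ (Proposition 2) | $0$ (Proposition 2) |
| Translation-invariant trimming rules | $0$ (Theorem 3) | $1/3$ (Theorem 2) |
| Position-dependent trimming rules | $1/3$ (Theorem 1) | $1/3$ (Theorem 2) |
| All deterministic algorithms | $1/3$ (Proposition 3) | $1/3$ (Proposition 3) |

Our contributions are summarized in Table 1. First, we construct planar MSR algorithms that attain the optimal threshold $1/3$. Second, for $d\ge3$ we attain it with a single rule that needs neither positions nor the network size. For small $p$, this rule can be taken to be MW-MSR on the nearest-neighbor grid, with $f=1$ and most of its routes deleted. Third, we show that position dependence in the plane, and the deletion of routes from MW-MSR, are both necessary.

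Section 2 gives the model and the algorithm. Section 3 introduces the graph condition behind both constructions. Sections 4 and 5 treat $d=2$ and $d\ge3$, respectively. Section 6 proves the impossibility results, and Section 7 concludes.

## 2. Preliminaries and Problem Setting

### 2.1 Network Model and Threat Model

The node set is $\mathbb Z_m^d$, where $d\ge2$, and $n=m^d$. The graph $\mathcal G_R$ links nodes at $\ell_1$-distance at most $R$, so $\mathcal G_1$ is the nearest-neighbor grid. Each node receives the states of certain other nodes over fixed paths, called *routes*. Routes do not depend on the faults. A rule is *uniform* if all nodes use the same update and translates of the same routes, independently of $m$.

Each node belongs to the Byzantine set $\mathcal A$ independently with probability $p$. The other nodes are *normal*. As in Yuan and Ishii (2024), Byzantine nodes may send and relay arbitrary values, differently to different receivers, but cannot alter route labels.

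There is a bound $\tau$, unknown to the nodes, with two properties.

- Each normal node updates at least once in any $\tau+1$ consecutive steps, and otherwise keeps its state.
- If a route from node $j$ contains only normal nodes, its value at time $k$ is $x_j[k']$ for some $k'\in[k-\tau,k]$. Here $x_j[k']=x_j[0]$ for $k'<0$.

The values on all other routes are arbitrary. Initial states, delays and update times may be chosen with knowledge of $\mathcal A$.

**Definition 1.** An algorithm achieves *$\delta$-consensus* for $\mathcal A$ if, in every execution with this Byzantine set, some set $K$ consisting of all but at most $\delta n$ normal nodes satisfies the following.

1. *Safety:* the states in $K$ stay between the smallest and largest normal initial states.
2. *Agreement:* the states in $K$ converge to a common limit.

"With high probability" (w.h.p.) refers to the choice of $\mathcal A$ as $m\to\infty$. In our constructions, $K$ depends only on $\mathcal A$.

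### 2.2 The Algorithm

Fix integers $f\ge0$, $\Delta\ge2f+1$ and $s\ge1$, and put $g=\lfloor(s-1)/3\rfloor$. Each node has a list of $\Delta$ *groups*, with repetitions allowed. A group is a nonempty collection of *cells*, and a cell is a set of $s$ nodes. The node has a route from each member of its cells.

**Algorithm 1 (grouped MSR).** When node $i$ updates, it applies the following steps to its most recently received values.

1. In each cell, find the $(g+1)$th largest and the $(g+1)$th smallest value.
2. Over the cells of group $j$, let $\overline z_j$ be the maximum of the former and $\underline z_j$ the minimum of the latter.
3. Let $\overline x_i$ be the larger of $x_i[k]$ and the $(f+1)$th largest $\overline z_j$. Let $\underline x_i$ be the smaller of $x_i[k]$ and the $(f+1)$th smallest $\underline z_j$.
4. Set
$$x_i[k+1]=\theta\,\overline x_i+(1-\theta)\,\underline x_i,\qquad \theta\in[\alpha,1-\alpha]. \tag{1}$$

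The constant $\alpha>0$ is fixed, while $\theta$ may change between updates. Our default is $\theta=1/2$.

Two known algorithms are instances with $s=1$. If each group is a single node, we obtain the W-MSR algorithm of LeBlanc et al. (2013) on a list of $\Delta$ values.

MW-MSR sorts the messages above the node's own state in decreasing order. It discards the longest initial segment whose routes can all be met by $f$ nodes other than the receiver. It treats the messages below its state likewise, and averages its state with the remaining values. Suppose that $f=1$ and that the routes form three groups, where routes in one group share their last relay and routes in different groups share only the receiver. Discarding then stops at the first message from a second group. Hence the extreme retained values are $\overline x_i$ and $\underline x_i$.

In both cases, an average of at most $q$ retained values has the form (1) with $\alpha=1/q$.

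## 3. Robust Cores

In this section, we adapt graph robustness to networks in which some normal nodes must be given up.

### 3.1 The Notion of Robust Cores

A node is *exposed* if a relay on one of its routes is Byzantine, or if one of its cells has more than $g$ Byzantine members.

**Definition 2.** A set $K$ of normal, unexposed nodes is a *core* if each $i\in K$ has at least $\Delta-f$ groups whose normal members all lie in $K$.

A set $X\subset K$ *reaches* a group if it contains at least $g+1$ members of one of its cells. It is *closed* if it contains every $i\in K$ for which it reaches at least $f+1$ groups. The core is *robust* if it is not the union of two proper closed subsets.

When each group is a single node, the last condition is the usual $(f+1)$-robustness of the graph induced on $K$.

### 3.2 Consensus Analysis

**Proposition 1.** *Under Algorithm 1, the nodes of a nonempty robust core satisfy safety and agreement.*

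*Proof.* Let $\overline M[k]$ and $\underline M[k]$ be the largest and smallest states in $K$ during $[k-\tau,k]$. Suppose that $i\in K$ updates at time $k$. In at least $\Delta-f$ of its groups, each cell has at most $g$ values above $\overline M[k]$. Thus $\overline x_i\le\overline M[k]$, and similarly $\underline x_i\ge\underline M[k]$. The intervals $[\underline M[k],\overline M[k]]$ are therefore nested, which proves safety.

Fix a time $k_0$ at which the interval has positive length, and rescale it to $[0,1]$. By (1), for $i\in K$ and $k\ge k_0$,
$$1-x_i[k+1]\ge\alpha(1-x_i[k]). \tag{2}$$
Let $X_0=\{i\in K:x_i[k_0]\le1/2\}$. Obtain $X_{q+1}$ from $X_q$ by adding the nodes of $K$ for which $X_q$ reaches at least $f+1$ groups. Then $X_n$ is closed. The same construction starting from $\{i\in K:x_i[k_0]\ge1/2\}$ gives another closed set, and the two cover $K$. By robustness and symmetry, we may assume $X_n=K$.

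Put $k_q=k_0+q(2\tau+1)$. We claim that
$$1-x_i[k]\ge\tfrac12\alpha^{k-k_0}\qquad(i\in X_q,\ k\ge k_q).$$
For $q=0$, this follows from (2). A node $i\in X_{q+1}\setminus X_q$ updates at some $k\in[k_q+\tau,k_q+2\tau]$. The values it then holds from $X_q$ are genuine and at most $1-\alpha^{k-k_0}/2$. So $\underline x_i$ obeys the same bound, and (1) and (2) complete the induction.

The interval thus shrinks by a factor of at most $1-\alpha^T/2$ in every $T=n(2\tau+1)+\tau$ steps. ∎

## 4. Byzantine Consensus in the Plane

The following is our first main result.

**Theorem 1.** *Let $d=2$ and $\delta>0$. With groups and routes that depend on the node's position and on $m$, the following hold.*

*(a) There is $p_0>0$ such that, for $p\le p_0$, W-MSR on lists of 14 values, relayed over at most 17 hops in $\mathcal G_1$, achieves $\delta$-consensus w.h.p.*

*(b) For every $p<1/3$, there is $R=R(p,\delta)$ such that Algorithm 1 on $\mathcal G_R$, without relays, achieves $\delta$-consensus w.h.p.*

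We arrange the nodes as a self-similar circuit. The recursive use of voting and transposition is due to Cirel'son (1978), who used it to store a bit. Here we show that a suitable recursion preserves robustness, which is what forces agreement.

### 4.1 Circuits and Their Refinement

In this section, $\Delta=14$ and $f=4$. A *circuit* is a cyclic sequence of layers of *wires*, all of the same width. Between consecutive layers, the positions are partitioned into intervals, each occupied by a gate. A gate is an *idle* on one wire, a *swap* on two wires, or a *vote* on $\Delta$ wires.

Every wire has a list of $\Delta$ *sources*. For an output of a vote, these are the inputs of the vote. For an output of an idle or swap, the list repeats the corresponding input $\Delta$ times.

Suppose that some gates are declared faulty. A *core* of the circuit is a set $K$ of outputs of nonfaulty gates, each with at least $\Delta-f=10$ sources in $K$. A subset of $K$ is *closed* if it contains every wire of $K$ having at least $f+1=5$ sources in that subset. Robustness is defined as before.

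The *refinement* of a circuit replaces each wire by a *cable* of $\Delta^2$ wires. These are labeled $(r,c)\in\{1,\dots,\Delta\}^2$ and laid out row by row. Each gate $G$ is replaced by a *gadget* with two stages.

1. On each input cable, perform two *rounds*. A round moves the wire in position $(r,c)$ to position $(c,r)$ by swaps and idles, and then applies a vote to each row.
2. For each label, apply $G$ to the wires with that label. Use swaps and idles to bring these wires together and to return them to their places.

We append idles to the second stage so that all gadgets have the same depth $H$. Let $\Gamma$ bound the number of gates in a gadget. Both $H$ and $\Gamma$ are absolute constants.

Given the faulty gates of the refinement, call $G$ *flawed* if its gadget contains a faulty gate, and *faulty* if it contains at least two.

**Lemma 1.** *If the original circuit has a robust core $K$, then its refinement has a robust core $K'$. Moreover,*
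$$u'\le2\Delta(u+\varphi), \tag{3}$$
*where $u$ and $u'$ are the fractions of wires outside $K$ and $K'$, and $\varphi$ is the fraction of original wires produced by flawed gates.*

*Proof. (Construction.)* For each nonfaulty $G$, define a set $E_G$ of at most two rows.

- If the faulty gate in its gadget is a vote of the second round, take the row of that vote.
- If the faulty gate lies in the second stage, take the rows of the labels passing through it.
- Otherwise, let $E_G$ be empty.

For an output $e\in K$ of $G$, put into $K'$ the wires of its cable whose rows are outside $E_G$. Cables of wires outside $K$ contribute nothing. In the interior of the gadget of a nonfaulty gate, proceed layer by layer: include a wire if its gate is nonfaulty and it has at least ten sources in $K'$. Gadgets of faulty gates contribute nothing.

To see that $K'$ is a core, we need only check the output cables. Consider an input of $G$ that lies in $K$. At the start of the first round, at most two rows of its cable contain wires outside $K'$. The transposition loses at most two more wires. Every vote receives one wire from each row, so it has at most four inputs outside $K'$. Thus all outputs of nonfaulty votes lie in $K'$. The same reasoning applies to the second round.

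Consequently, wires in rows outside $E_G$ enter the second stage in $K'$ and meet no faulty gate there. For their labels, the second stage is a fault-free copy of $G$. The selected output wires therefore satisfy the core condition.

*(Robustness.)* Let $K'=X'_1\cup X'_2$ with both sets closed. For $\nu=1,2$, let $X_\nu$ consist of those $e\in K$ whose cable has all its $K'$-wires in $X'_\nu$.

Fix a nonfaulty $G$. Say that an input of $G$ in $K$ has *type $\nu$* if all $K'$-wires of its cable at the end of the first stage lie in $X'_\nu$. We make three observations.

(i) *Every input in $K$ has a type.* A nonfaulty vote of the first round has ten inputs in $K'$, so five lie in the same $X'_\nu$. Its entire output row then lies in that set. There are at least 13 such rows, and seven of them share the same $\nu$. Each vote of the second round receives one wire from each of these seven rows, and at most two of these wires meet the faulty gate. All nonfaulty votes of that round therefore have their outputs in $X'_\nu$.

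(ii) *An input in $X_\nu$ has type $\nu$.* This follows layer by layer from closedness, since each $K'$-wire of the first stage has ten sources in $K'$, all in its own cable.

(iii) *An output $e\in K$ with five sources of type $\nu$ lies in $X_\nu$.* Apply closedness in the fault-free copy of $G$ for each label with row outside $E_G$.

By (ii) and (iii), each $X_\nu$ is closed. Every $e\in K$ has ten sources in $K$, so (i) and (iii) give $K=X_1\cup X_2$. Hence $X_\nu=K$ for some $\nu$. All $K'$-wires in cables then lie in $X'_\nu$, and closedness extends this through each gadget. Thus $X'_\nu=K'$.

*(Size.)* Suppose that all inputs and outputs of $G$ lie in $K$ and that none is produced by a flawed gate. Then all wires of its gadget lie in $K'$. Each wire is incident with at most two gates, each having at most $\Delta$ outputs. A gadget produces $\Delta^2H$ wires for each output of $G$. This gives (3). ∎

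### 4.2 Proof of Theorem 1

*(Layout.)* Let $b=1$ in case (a), and let $b$ be a large constant in case (b). Put
$$h=\lceil\log_2(3\log_2m)\rceil,\qquad w=\Delta^{2h}.$$
Let $M$ be the largest multiple of $wH^h$ with $bM\le m$. Since $wH^h$ is polylogarithmic in $m$, we have $m/M\to b$.

Let $\mathcal C_0$ be a cycle of $M^2/(wH^h)$ idles, and let $\mathcal C_{j+1}$ be the refinement of $\mathcal C_j$. Then $\mathcal C_h$ has width $w$ and $M^2/w$ layers. Place its wire in position $x\in\{0,\dots,w-1\}$ of layer $qM+t$, where $0\le t<M$, at
$$(x+qw+\min\{t,w\},\ t)\in\mathbb Z_M^2.$$
This bijection winds the circuit around the torus. A wire and its sources differ by at most 14 in the first coordinate and by 1 in the second.

Assign to $(y_1,y_2)\in\mathbb Z_M^2$ the $b\times b$ block of nodes with corner $(\lfloor y_1m/M\rfloor,\lfloor y_2m/M\rfloor)$. The blocks are disjoint and cover $n-o(n)$ nodes. The remaining nodes only relay.

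For a node in the block of a wire, each group has one cell, namely the block of the corresponding source. Thus $s=b^2$. For large $m$, all members of these cells are within $\ell_1$-distance $17b$ of the node. In case (a) we use shortest routes, and in case (b) we take $R=17b$.

*(Faults.)* Declare a gate of $\mathcal C_h$ faulty if one of its output blocks contains an exposed node or more than $g$ Byzantine nodes. The probability of this is at most $\eta$, where $\eta=O(p)$ in case (a). In case (b), Hoeffding's inequality allows
$$\eta=2\Delta\exp\big(-2(1/3-p)^2b^2\big).$$
So $\eta$ can be made arbitrarily small in either case.

The status of a gate depends only on nodes within distance $O(b)$ of its blocks. Hence any $t$ gates include at least $t/\chi$ with independent statuses, for an absolute constant $\chi$. All $t$ are faulty with probability at most $\eta^{t/\chi}$.

A faulty gate of $\mathcal C_{h-j}$ is witnessed by $2^j$ distinct faulty gates of $\mathcal C_h$. The number $N_j$ of possible witnesses satisfies $N_0=1$ and $N_j\le\Gamma^2N_{j-1}^2$. Thus this gate is faulty with probability at most $\zeta^{2^j}$, where $\zeta=\Gamma^2\eta^{1/\chi}$. If $\zeta\le1/2$, then $\mathcal C_0$ has no faulty gate with probability at least $1-1/m$.

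On this event, all wires of $\mathcal C_0$ form a robust core, because a nonempty closed set contains the whole cycle. By Lemma 1, $\mathcal C_h$ has a robust core that omits a fraction at most
$$U=\sum_{j=1}^h(2\Delta)^j\varphi_j.$$
Here $\varphi_j$ is the fraction of wires of $\mathcal C_{h-j}$ produced by flawed gates, so $\mathbb E\varphi_j\le\Gamma\zeta^{2^{j-1}}$. Choose $\zeta$ small enough that the resulting bound on $\mathbb EU$ is at most $\delta/2$ for all $h$.

For fixed $j$, the variable $\varphi_j$ averages a growing number of indicators, each dependent on boundedly many others. Its variance therefore tends to zero. Since $\mathbb E|\varphi_j-\mathbb E\varphi_j|\le2\mathbb E\varphi_j$, dominated convergence gives $\mathbb E|U-\mathbb EU|\to0$. Hence $U\le3\delta/4$ w.h.p.

*(From wires to nodes.)* Let $K$ consist of the normal nodes in blocks of core wires. This is a core in the sense of Definition 2, and it omits at most $\delta n$ normal nodes w.h.p.

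Let $K=X_1\cup X_2$ with both sets closed. Let $\widehat X_\nu$ consist of the core wires whose normal nodes all lie in $X_\nu$. Each core block has at least $s-g\ge2g+1$ normal nodes. It follows that each $\widehat X_\nu$ is closed, and that each core block is reached by $X_1$ or $X_2$.

Among the ten core sources of a core wire, five are reached by the same $X_\nu$. So $\widehat X_1$ and $\widehat X_2$ cover the circuit's core, and one of them equals it. The corresponding $X_\nu$ equals $K$. Thus $K$ is robust, and Proposition 1 applies. ∎

## 5. Byzantine Consensus with a Uniform Rule

With a third dimension, the nodes need no knowledge of their positions or of $m$.

**Theorem 2.** *Let $d\ge3$ and $\delta>0$.*

*(a) There is $p_0>0$ such that, for $p\le p_0$, MW-MSR with $f=1$, restricted to a uniform table of $3^d$ routes of at most $2d+6$ hops in $\mathcal G_1$, achieves $\delta$-consensus w.h.p.*

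*(b) For every $p<1/3$, there is $R=R(d,p,\delta)$ such that a uniform instance of Algorithm 1 on $\mathcal G_R$, without relays, achieves $\delta$-consensus w.h.p.*

### 5.1 The Rule

Write sites as $(y,t)\in\mathbb Z^{d-1}\times\mathbb Z$, and call $t$ the *height*. Let
$$c_1=(5,-4,0,\dots,0),\quad c_2=(-4,5,0,\dots,0),\quad c_3=(-4,-4,0,\dots,0)$$
be vectors in $\mathbb Z^{d-1}$. For an integer $b\ge1$, put
$$W_j=\big(bc_j+\{0,\dots,3b-1\}^{d-1}\big)\times\{1\}.$$
Group $j$ of node $i$ consists of all translates of $\{0,\dots,b-1\}^{d-1}\times\{0\}$ contained in $i+W_j$. We take $\Delta=3$, $f=1$ and $s=b^{d-1}$.

The three directions confine faults as in Toom (1980). The freedom to choose a cell within a group forces agreement, much like the inflation step of Gács (1990).

In case (b), all links are direct. In case (a), take $b=1$. Starting from the receiver, a route to $W_1$ or $W_3$ adjusts $y_1$ first and then $y_2$. A route to $W_2$ adjusts $y_2$ first and then $y_1$. The other coordinates are adjusted last.

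Apart from the receiver, the three families of routes lie in the disjoint regions
$$\{y_1\ge1,\ y_2\le0\},\qquad\{y_2\ge1,\ y_1\le0\},\qquad\{y_1\le-1,\ y_2\le0\}.$$
Each family shares its last relay, and each route has at most $2d+6$ hops. By Section 2.2, MW-MSR on these routes is an instance of Algorithm 1.

### 5.2 Confinement of Faults

We lift the torus periodically to $\mathbb Z^d$ and measure distances by
$$\|(y,t)\|=\max\{|y|_\infty/(8b),\,|t|\}.$$
A *walk* has its steps in $W_1\cup W_2\cup W_3$. Sites that are $T$ steps apart on a walk have distance exactly $T$. The linear forms
$$\lambda_1=-\frac{y_1}{8b},\qquad\lambda_2=-\frac{y_2}{8b},\qquad\lambda_3=\frac{y_1+y_2}{8b}$$
sum to zero and satisfy $|\lambda_j|\le2\|\cdot\|$. Moreover,
$$\lambda_j\ge-1\ \text{ on }W_j,\qquad\lambda_j\ge1/8\ \text{ on }W_{j'}\ \ (j'\ne j). \tag{4}$$

For a set $Y$, obtain $\langle Y\rangle$ by repeatedly adding every site $i$ for which at least two of the sets $i+W_j$ meet the current set.

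We sort the exposed sites by scale, following the method of Gács in the form given by Durand et al. (2012). Let $\Lambda\ge10^5$ be a multiple of 10, and put
$$\varepsilon=10^3/\Lambda,\qquad a_0=4,\qquad a_{h+1}=2^h\Lambda a_h.$$
Let $Y_0$ be the set of exposed sites, and define
$$Y_{h+1}=\{z\in Y_h:\ a_h<\|z-z'\|\le a_{h+1}/8\text{ for some }z'\in Y_h\}.$$
Put $Z_h=Y_h\setminus Y_{h+1}$ and $B_h=\langle Z_0\cup\dots\cup Z_{h-1}\rangle$, with $B_0=\emptyset$. Two sites of $Z_h$ are either within $a_h$ of each other or more than $a_{h+1}/8$ apart.

**Lemma 2.** *Among any $T$ consecutive sites of a walk, at most $\varepsilon(T+a_h)$ are within distance 1 of $B_h$.*

*Proof.* We prove this by induction, together with
$$B_h\subset\bigcup_{q<h}\{i:\operatorname{dist}(i,Z_q)\le20a_q\}. \tag{5}$$
The inclusion is trivial for $h=0$. Assume that it holds for $h$.

Consider two visits to the $(20a_q+1)$-neighborhood of $Z_q$ within a window of $a_{q+1}/10$ consecutive sites. The associated sites of $Z_q$ are within $a_{q+1}/10+40a_q+2\le a_{q+1}/8$ of each other, and hence within $a_q$. The visits are thus at most $41a_q+2$ steps apart, so the window contains at most $42a_q$ visits. The total is at most
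$$\sum_{q<h}42a_q\Big(\frac{10T}{a_{q+1}}+1\Big)\le\varepsilon(T+a_h),$$
which is the claim for $h$.

We now prove (5) for $h+1$. The *rank* of a site of $B_{h+1}$ is the stage at which it is added, starting from $B_h\cup Z_h$. If $i\in B_{h+1}\setminus(B_h\cup Z_h)$, then two of the sets $i+W_j$ contain sites of smaller rank, and at most one meets $B_h$. So we can step from $i$ to a site of $B_{h+1}\setminus B_h$ of smaller rank. If $\operatorname{dist}(i,B_h)>1$, we can also avoid any prescribed $W_j$.

Suppose that some $i\in B_{h+1}\setminus B_h$ has $\operatorname{dist}(i,Z_h)>20a_h$, and choose one of least rank. Taking one step shows that $\|i-z\|\le20a_h+1$ for some $z\in Z_h$. Choose $j$ with $\lambda_j(i-z)\ge0$.

Walk from $i$ through decreasing ranks, avoiding $W_j$ whenever the distance to $B_h$ exceeds 1. Stop upon reaching $Z_h$ or after $42a_h$ steps. The walk stays within $63a_h$ of $z$. Hence any site of $Z_h$ within $20a_h$ of the walk is within $a_h$ of $z$.

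If the walk reaches $z'\in Z_h$ after $T$ steps, then $T>20a_h$. By (4) and the claim for $h$,
$$\lambda_j(z'-z)\ge\frac T8-\frac98\,\varepsilon(T+a_h)>\frac T{10}>2a_h.$$
This contradicts $\|z'-z\|\le a_h$.

Otherwise, the final height exceeds that of $z$ by at least $22a_h-1$. The final site is then more than $20a_h$ from $Z_h$, contradicting the choice of $i$. ∎

**Lemma 3.** *Let $\eta$ be the probability that a site is exposed. There is $C=C(d,\Lambda)$ such that, if $Cs\eta\le1/2$, then w.h.p. $Y_h=\emptyset$ for $h=\lceil\log_2((d+1)\log_2m)\rceil$.*

*Proof.* By induction, a site $z\in Y_q$ has a witness consisting of $2^q$ exposed sites within $a_q/4$ of $z$, at pairwise distances greater than 2. Indeed, the witnesses of two sites more than $a_q$ apart are more than $a_q/2\ge2$ apart, and $a_q/4+a_{q+1}/8\le a_{q+1}/4$.

The number $N_q$ of possible witnesses satisfies $N_0=1$ and $N_{q+1}\le s(3a_{q+1})^dN_q^2$. Thus
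$$N_q\le(Cs)^{2^q},\qquad C=\prod_{j\ge1}(3a_j)^{d/2^j}<\infty.$$
Exposure depends only on the nodes within distance 1. Since $a_h=m^{o(1)}$, the sites of a witness depend on disjoint sets of torus nodes for large $m$. Therefore $\Pr(z\in Y_h)\le(Cs\eta)^{2^h}\le m^{-d-1}$, and a union bound completes the proof. ∎

### 5.3 Proof of Theorem 2

Choose $\Lambda$ so that $\varepsilon\le\delta$. In case (a), $s=1$ and $\eta\le3^d(2d+6)p$. In case (b),
$$\eta\le3(2b+1)^{d-1}\exp\big(-2(1/3-p)^2s\big).$$
So Lemma 3 applies for small $p$ or large $b$, respectively. Assume its conclusion, and put $B=B_h=\langle Y_0\rangle$.

Apply Lemma 2 to a walk with a constant step and a uniformly random start, and let $T\to\infty$. This shows that $B$ contains at most $\varepsilon n$ torus nodes. The normal nodes outside $B$ form a core $K$, since each has two groups disjoint from $B$. By Proposition 1, it remains to prove robustness.

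Suppose that $K=X_1\cup X_2$ with both sets closed and both $L_\nu=K\setminus X_\nu$ nonempty. Call a group *$\nu$-usable* if it avoids $B$ and is not reached by $X_\nu$. For a node of $K$, each cell of such a group has at least $2g+1$ members in $K$, and at most $g$ in $X_\nu$. The cell therefore meets $L_\nu$. It also cannot belong to a usable group for the other index, since $X_1\cup X_2=K$.

Each node of $L_\nu$ has two groups that avoid $B$ and two that are not reached by $X_\nu$. So it has a $\nu$-usable group, and a walk in $L_\nu$ can always be continued. In particular, we can choose $i_1\in L_1$ and $i_2\in L_2$ at the same height.

We advance both walks together. Let $D\in\mathbb Z^{d-1}$ be the horizontal part of $i_2-i_1$.

If both sites are farther than 1 from $B$, each has two usable groups, so they share an index $j$. Truncate each coordinate of $D$ to $[-2b,2b]$, and split the result into positive and negative parts $E^+-E^-$. Choose the cell at horizontal offset $bc_j+E^+$ from $i_1$ and the cell at offset $bc_j+E^-$ from $i_2$.

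If $|D|_\infty\le2b$, these cells coincide, which we have excluded. Otherwise, step to a member of $L_1$ in the first cell and a member of $L_2$ in the second. The new displacement has norm at most $|D|_\infty-2b+(b-1)<|D|_\infty-b$.

At all other times, continue both walks arbitrarily within $L_1$ and $L_2$. This increases $|D|_\infty$ by at most $12b$. By Lemma 2, it happens at most $2\varepsilon(T+a_h)$ times in $T$ steps. Hence
$$0\le|D_T|_\infty\le|D_0|_\infty-bT+26b\varepsilon(T+a_h).$$
Since $\varepsilon\le1/100$, this fails for large $T$. Thus $K$ is robust. ∎

## 6. Tightness of the Results

### 6.1 Uniform Rules in the Plane

Weak attacks suffice in this subsection. Updates are synchronous and without delay. Byzantine nodes relay correctly and announce one state to all receivers. A uniform rule then has the form
$$x_i[k+1]=\Phi\big((x_{i+v}[k])_{v\in N\cup\{0\}}\big)$$
for a finite set $N\subset\mathbb Z^d\setminus\{0\}$.

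**Definition 3.** A set $X\subset N$ is *filtered* if $\Phi(\xi)\le\max_{v\notin X}\xi_v$ for all $\xi$. It is *influential* if $\Phi(\xi)\to\infty$ as $\min_{v\in X}\xi_v\to\infty$ with $\xi\ge0$.

We call $\Phi$ a *trimming rule* if $\min\xi\le\Phi(\xi)\le\max\xi$, every $X\subset N$ is filtered or influential, and the same holds for the mirrored rule $\xi\mapsto-\Phi(-\xi)$.

MW-MSR with any uniform route table is a trimming rule. The set $X$ is filtered if its routes can be met by $f$ nodes. Otherwise, a value of at least $\min_X\xi$ enters the average.

Every order-preserving rule with $\Phi(a\xi+c)=a\Phi(\xi)+c$ for all $a>0$ and real $c$ is also a trimming rule. In that case $X$ is filtered if $\Phi(\mathbf 1_X)=0$, and influential otherwise. This covers uniform instances of Algorithm 1 with $\theta=1/2$.

**Theorem 3.** *Let $d=2$. For every uniform trimming rule there is $\kappa>0$ such that, if $p\ge m^{-\kappa}$, then w.h.p. the adversary can achieve one of the following.*

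1. *All normal states start at 0 and diverge.*
2. *Half of the torus starts at 0 and half at 1, and all but $O(m^{3/2})$ normal states never change.*

*In particular, $\delta$-consensus fails w.h.p. for every fixed $p\in(0,1)$ and $\delta<(1-p)/2$.*

This is a consensus counterpart of McCann's planar theorem, using permanent faults only. The proof combines stable directions (Bollobás et al., 2015) with pinning at corners (cf. Gravner and McDonald, 1997).

*Proof.* Call a unit vector $u$ *stable* if $N_u=\{v\in N:v\cdot u<0\}$ is filtered. The set $S$ of stable vectors is compact, because subsets of filtered sets are filtered and $N_u\subset N_{u'}$ for $u'$ near $u$. Let $D\ge1$ bound the Euclidean lengths of the vectors in $N$. We work in the periodic lift.

*Case 1: $0\notin\operatorname{conv}S$ for the rule or its mirror.* By symmetry, consider the rule itself. Choose a unit vector $w$ with $u\cdot w>0$ on $S$. By compactness, there is $\gamma>0$ such that each unit $u$ with $u\cdot w\le0$ has an influential set on which $v\cdot u\le-\gamma$. Fix $\rho>D^2/(2\gamma)$.

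Let normal nodes start at 0, and let Byzantine nodes announce $k$ at time $k$. Call a node *captured* if its announced state tends to infinity. If $X$ is influential and all of $i+X$ is captured, then so is $i$.

Start with a closed ball of radius $\rho$ whose nodes are all captured, and slide it in direction $-w$. Suppose that it first meets an uncaptured node $i$ when its center is $c$. All interior nodes are then captured, and $i=c+\rho u$ with $u\cdot w\le0$. For $v$ in the corresponding influential set,
$$|i+v-c|^2\le\rho^2-2\rho\gamma+D^2<\rho^2.$$
So $i$ is captured, a contradiction. Thus a node $i$ is captured whenever one of the disjoint balls centered at $i+j(2\rho+1)w$, for $1\le j\le\sqrt m$, is entirely Byzantine.

*Case 2: $0\in\operatorname{conv}S$ for both rules.* For each rule, Carathéodory's theorem gives either two opposite stable vectors $\pm u$, or three stable vectors $u_1,u_2,u_3$ with 0 in the interior of their convex hull. Accordingly, let $P_\sigma$ be the rectangle or triangle
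$$\{y:|y\cdot u|\le D,\ |y\cdot u^\perp|\le\sigma\}\qquad\text{or}\qquad\{y:y\cdot u_j\ge-\sigma,\ j=1,2,3\}.$$
Its *pins* are its lattice points within $D$ of an end of the rectangle, or within $D$ of two side lines of the triangle. Their number is bounded independently of $\sigma$.

From any other lattice point of $P_\sigma$, the offsets in $N$ that leave $P_\sigma$ all cross the same side. They lie in $N_{u'}$ for a stable $u'$, and so form a filtered set.

Give the nodes with $0\le y_1<m/2$ the initial state 0 and all others 1. Let Byzantine nodes keep announcing their initial states. Suppose that a translate of $P_\sigma$ lies in the first half and that all its pins are Byzantine. By induction on time, all its states remain 0. The regions for the mirrored rule likewise remain at 1 in the second half.

For a large constant $\sigma_0$, the regions $i+P_{j\sigma_0}$, for $1\le j\le\sqrt m$, contain $i$ and have disjoint sets of pins. They lie in the half containing $i$ for all but $O(m^{3/2})$ nodes $i$.

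*Conclusion.* In either case, each relevant node has $\lfloor\sqrt m\rfloor$ disjoint sets of at most $c_0$ nodes, where $c_0$ depends only on the rule. It suffices that one of these sets be entirely Byzantine. The probability that this fails for some node is at most $n\exp(-p^{c_0}\lfloor\sqrt m\rfloor)$. Take $\kappa=1/(4c_0)$. ∎

### 6.2 Comparison with Conventional Methods

Unrestricted MW-MSR fails even in the dimensions where Theorem 2 applies.

**Proposition 2.** *Fix $d,R,l$ and $f$, and run MW-MSR on $\mathcal G_R$ with all paths of at most $l$ hops. For all large $m$, one of the following holds.*

1. *Some assignment of 0 and 1 to two sets of $n/2-o(n)$ nodes each is stationary without any attack.*
2. *Any entirely Byzantine ball of a certain radius, independent of $m$, can drive every normal state to infinity.*

*Hence $\delta$-consensus fails w.h.p. for every fixed $p\in(0,1)$ and $\delta<(1-p)/2$.*

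*Proof.* The rule and its mirror have the same filtered sets, and this family is invariant under $v\mapsto-v$. If $S$ is empty, the sliding argument above works in every direction and every dimension. This gives the second alternative, and such a ball exists w.h.p.

Otherwise, some primitive integer vector $u$ has a stable direction, since stability depends only on the signs of finitely many integer linear forms. The direction $-u$ is stable too. Assign 0 to the nodes $y$ with $(y\cdot u\bmod m)<m/2$, and 1 to the others. For large $m$, the offsets from any node to nodes of the other value lie entirely in $N_u$ or entirely in $N_{-u}$. So no state changes. ∎

Finally, neither memory nor additional links can improve the threshold $1/3$. We adapt the covering argument of Fischer et al. (1986) to random faults.

**Proposition 3.** *Let $1/3\le p<1$ and $\delta<(1-p)^2/3$. On any network, even a synchronous complete one, a deterministic algorithm achieves $\delta$-consensus with probability at most $2/3+o(1)$.*

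*Proof.* Assign the nodes independently and uniformly to parts $P_0,P_1,P_2$. Obtain $\mathcal A_j$ from $P_j$ by adding each other node independently with probability $(3p-1)/2$. Each $\mathcal A_j$ has the law of $\mathcal A$.

The sets $P_2\setminus(\mathcal A_0\cup\mathcal A_1)$ and $P_0\setminus(\mathcal A_1\cup\mathcal A_2)$ have expected size $\frac34(1-p)^2n$, so w.h.p. both exceed $2\delta n$. If the claim fails, we can fix such an outcome for which the algorithm succeeds for all three $\mathcal A_j$.

Connect two copies of each part in the cyclic order
$$P_0^0,\ P_1^0,\ P_2^0,\ P_0^1,\ P_1^1,\ P_2^1,$$
where the superscript is the initial state. Run the algorithm in this system. Any two consecutive copies see a valid execution with Byzantine set $\mathcal A_j$, where $P_j$ is the missing part and the nodes of $\mathcal A_j\setminus P_j$ behave correctly.

Safety for $(P_1^0,P_2^0)$ keeps all but $\delta n$ nodes of $P_2^0\setminus\mathcal A_0$ at 0. Safety for $(P_0^1,P_1^1)$ keeps all but $\delta n$ nodes of $P_0^1\setminus\mathcal A_2$ at 1. The execution seen by $(P_2^0,P_0^1)$ therefore has more than $\delta n$ normal nodes at each value forever. This contradicts agreement. ∎

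## 7. Conclusion

We have determined the density of independently placed Byzantine nodes that bounded-range MSR algorithms can tolerate on tori, in the almost-everywhere sense and under bounded delays. It equals $1/3$ in every dimension $d\ge2$, the same as for unrestricted deterministic algorithms. A translation-invariant trimming rule can tolerate a positive density exactly when $d\ge3$.

Our proofs give very small values of $p_0$ on the nearest-neighbor grid, and the contraction bound in Proposition 1 deteriorates with $n$. The exact thresholds on that grid and the best convergence rates are not determined here.
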